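\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bPhi}{\bar\Phi}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Power of the Spacing Test for Fused Lasso:\\
A Sharp Barrier for Exact Tests under Interval Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the power of selective tests for a detected changepoint. The errors
are independent Gaussian with known variance, and the null hypothesis is that
the two adjacent segments have equal averages. Consider a single change of
$\theta$ standard errors, away from the ends, with $\theta$ at least a power
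of the sample size. Given that the fused lasso selects its location, the
level-$\alpha$ spacing test fails to reject with probability
$(d+o(1))\log(1/\alpha)/\theta^2$, where $d\le2$ is explicit and tends to $2$
for small jumps. Our main result is that neither a different estimator nor a
different exact test can improve on this under interval truncation. Take any
estimator that locates a jump of some fixed size exactly with non-vanishing
probability, and whose selection events restrict the statistic to an interval,
as all polyhedral events do. For every exact test, $\theta^2$ times the
conditional type~II error is at least $(2-o(1))\log(1/\alpha)$ for some jump
size and location in the range above. The spacing test is thus asymptotically
minimax in this class, including the constant. A small randomization of the
selection leaves the class and restores exponential decay.
\end{abstract}

\section{Introduction}\label{sec:intro}

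A changepoint reported by the fused lasso \citep{Fused} has been chosen because
the data look different on its two sides. A test of that difference has to
account for the choice. \citet{TS} showed that, in one dimension, the selection
truncates the test statistic at the two neighboring knots of the solution path.
The spacing $p$-value built from three consecutive knots is therefore exact.
Exactness tells us how often the test rejects when there is no difference. We
would also like to know how often it confirms a real change, and whether
another procedure could confirm it more often.

Suppose that $n$ independent Gaussian observations with unit variance have one
jump of size $\delta$ at location $\tau$. The jump amounts to
$\theta=\delta\sqrt{\tau(n-\tau)/n}$ standard errors. If $\tau$ is specified in
advance, the type~II error is $\exp\{-(1+o(1))\theta^2/2\}$. One might expect
selection to cost little when $\theta$ is large, since the change is then
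obvious. Its exact location, however, remains in doubt. Whenever a nearby
location almost wins, the statistic lies next to its lower truncation limit,
and the $p$-value is large however large the statistic is.

In this paper, we determine this cost and show that it is shared by a large
class of procedures. Write $L=\log(1/\alpha)$. The following statements are for
changes away from the ends and $\delta\ge n^{-\gamma}$, with $0<\gamma<1/2$
fixed.

Our main result is a lower bound (Theorem~\ref{thm:barrier}). It applies to
every estimator that locates a jump of some fixed size exactly with
non-vanishing probability, provided that its selection events truncate the
statistic to an interval. After such an estimator, every exact test has
\begin{equation}\label{eq:intro}
\sup_{\tau,\delta}\ \theta^2\,
\Pr(\text{no rejection}\mid \tau\text{ is selected})\ \ge\ (2-o(1))L .
\end{equation}
Moreover, some jump of constant order is located correctly and left unconfirmed
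with probability at least of order $1/n$. If the events are polyhedra with $N$
inequalities, even a conservative test cannot go below order $1/(nN)$. The
reason is that, under interval truncation, any growth of the selection
probability with the signal produces type~II errors
(Theorem~\ref{thm:flux}). No estimator locates a small jump with probability
above order $\delta^2$, so an accurate estimator cannot avoid this growth. The
exponent of $\delta^2$ is the constant in \eqref{eq:intro}.

We then compute the leading term of the type~II error of the spacing test at a
fixed step $k$, conditional on a correct sequence of entries with separated
population knots (Theorem~\ref{thm:spacing}). At the first step it attains
\eqref{eq:intro}. For that step we also obtain the unconditional error for
small jumps, which is asymptotic to $3L/\theta^2$ for a central change. At
$\alpha=0.05$ and $\theta=10$, this expression equals $9\%$.

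The lower bound concerns the null hypothesis used by \citet{TS}: two segment
averages are equal, and the mean is otherwise unrestricted. It does not cover
stronger null hypotheses, truncation to a union of intervals, or tests that
average over a randomized selection. We show that some such restriction is
necessary.

\subsection{Related work}\label{subsec:related}

Truncated Gaussian tests for polyhedral selection are due to \citet{Leeetal}
and \citet{TibshiraniPSI}. \citet{Hyun2018,Hyun2021} applied them to
changepoints. \citet{Jewell2022} and \citet{CF} gained power by conditioning on
less, the latter under a stronger null hypothesis. \citet{Review} survey the
area.

The closest results on power treat one selection rule at a time.
\citet{Fithian} showed that the truncated Gaussian test is optimal among
unbiased tests for a given event. \citet{ADM} proved that the first-step
spacing test is unbiased for normalized designs and expressed its power as an
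integral. \citet{AD} found the joint law of the knots under an
irrepresentability condition. It is known that near ties weaken these tests
\citep{FTTT}, and that truncation can give confidence intervals of infinite
expected length \citep{KL}. To our knowledge, neither the rate $\theta^{-2}$
nor a lower bound over selection rules has been obtained before.

We use several existing ideas. Selection bias was written as a boundary term by
\citet{SearchDF}. The random walk description of an estimated changepoint goes
back to \citet{Hinkley}. The remedy in Section~\ref{subsec:random} is an
instance of the randomization of \citet{TianTaylor}, and is close in spirit to
the hybrid method of \citet{AKM}.

Section~\ref{sec:prelim} recalls the path and the tests.
Section~\ref{sec:barrier} proves the lower bound, and
Section~\ref{sec:spacing} analyzes the spacing test.
Section~\ref{sec:numerical} evaluates the formulas in an example.

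\section{Preliminaries}\label{sec:prelim}

The variance is known, so we scale it to one and observe
\begin{equation}\label{eq:model}
y=\mu+\epsilon,\qquad \epsilon\sim N(0,I_n).
\end{equation}
Let $\phi$ be the standard normal density and $\bPhi$ its upper tail
probability. The level $\alpha\in(0,1)$ is fixed, and $L=\log(1/\alpha)$.

\subsection{Fused lasso and its knots}

The fused lasso minimizes
$\frac12\|y-\mu\|_2^2+\lambda\sum_i|\mu_{i+1}-\mu_i|$ over $\mu$. Its path is
that of least angle regression for the centered step functions
\[
X_j=\Bigl(\one\{i>j\}-\frac{n-j}{n}\Bigr)_{i=1}^n,
\qquad
X_i^\top X_j=\frac{i(n-j)}n\quad(0\le i\le j\le n).
\]
The facts in this subsection are from \citet[Section~3]{TS}.

Fix signed entries $(j_1,s_1),\ldots,(j_k,s_k)$ that occur with positive
probability. For $0\le l\le k$, let $\Gamma^{(l)}_j$ interpolate linearly the
values $s_1,\ldots,s_l$ at $j_1,\ldots,j_l$ and the value $0$ at $0$ and $n$.
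Let $b^{(l)}_j$ be $X_j^\top y$ minus its linear interpolation between the same
points. While the first $l$ entries are active, the inner product of $X_j$ with
the residual is $b^{(l)}_j+\lambda\Gamma^{(l)}_j$. The $l$th knot is therefore
\begin{equation}\label{eq:knot}
\lambda_l=\frac{b^{(l-1)}_{j_l}}{s_l-\Gamma^{(l-1)}_{j_l}}=:\eta_l^\top y
\qquad(1\le l\le k).
\end{equation}
Write $b=b^{(k)}$ and $\Gamma=\Gamma^{(k)}$. The next knot is
\begin{equation}\label{eq:next}
\lambda_{k+1}=\inf\{\lambda>0\mid |b_j+\lambda\Gamma_j|\le\lambda
\text{ for all }j\}.
\end{equation}
We use \eqref{eq:knot} and \eqref{eq:next} as definitions for every $y$, with
$\inf\varnothing=\lambda_0=+\infty$. The variables
$\lambda_1,\ldots,\lambda_k$ and $b$ depend on mutually orthogonal projections
of $y$, so they are independent.

\begin{prop}[\citealp{TS}, Theorem~1 and its proof]\label{prop:event}
Up to a null set, the first $k$ signed entries are the given ones exactly on
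\[
E=\{\lambda_1>\cdots>\lambda_k>\lambda_{k+1}\}.
\]
\end{prop}

Indeed, $|\Gamma^{(l)}_j|\le1$, so the bounds on the residual inner products at
$\lambda=\lambda_k$ imply those at every larger $\lambda$.

\subsection{Post-selection inference}

For a unit vector $\psi$, put $t=\psi^\top y$, $z=y-t\psi$, and
$\theta=\psi^\top\mu$. We test $H_0:\theta=0$ against $\theta>0$.

A Borel set $C$ is an \emph{interval event} for $\psi$ if every section
$\{t\mid z+t\psi\in C\}$ is an interval, possibly empty. Its endpoints are
denoted by $\nu^-(z)$ and $\nu^+(z)$. Every polyhedron is an interval event. So
is every event that persists when $t$ increases.

A test is a function $R(y)\in[0,1]$, the probability of rejection. It is
\emph{valid} on $C$ if $\E_\mu[(R-\alpha)\one_C]\le0$ for all $\mu$ with
$\psi^\top\mu=0$. It is \emph{exact} on $C$ if equality always holds. The
\emph{truncated Gaussian test} rejects when $t$ exceeds the $(1-\alpha)$
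quantile of $N(0,1)$ truncated to $[\nu^-(z),\nu^+(z)]$. The next fact is
standard \citep{Fithian}.

\begin{prop}\label{prop:ump}
For every $\mu$ with $\theta>0$, the truncated Gaussian test minimizes
$\E_\mu[(1-R)\one_C]$ among the tests that are exact on an interval event $C$.
\end{prop}

\begin{proof}
For an exact test, the bounded function
$z\mapsto\int_{\nu^-(z)}^{\nu^+(z)}\{R(z+t\psi)-\alpha\}\phi(t)\,dt$
has expectation zero for every mean of $z$. By completeness of the Gaussian
location family, it vanishes almost everywhere. Now apply the Neyman--Pearson
lemma for each $z$.
\end{proof}

\subsection{Spacing test}

Put $\omega_k=\|\eta_k\|_2^{-1}$ and $\psi=\omega_k\eta_k$. Then
$t=\omega_k\lambda_k$ is $s_k$ times the standardized difference between the
averages on the two segments adjacent to $j_k$. By
Proposition~\ref{prop:event}, $E$ is an interval event with
$\nu^-=\omega_k\lambda_{k+1}$ and $\nu^+=\omega_k\lambda_{k-1}$. Its truncated
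Gaussian test is the spacing test, which rejects when
\begin{equation}\label{eq:Tk}
T_k=\frac{\bPhi(t)-\bPhi(\nu^+)}{\bPhi(\nu^-)-\bPhi(\nu^+)}\le\alpha .
\end{equation}

\section{Power under interval truncation}\label{sec:barrier}

\subsection{Type II error and selection probability}

In this subsection, $\psi$ is any unit vector. Let $E$ be a disjoint union of
at most countably many interval events for $\psi$, which we call \emph{cells}.
The cells allow the analyst to condition on further information, such as the
order of entries. Fix $\mu_\perp$ orthogonal to $\psi$. For
$\mu=\mu_\perp+\theta\psi$, define
\[
P(\theta)=\Pr(E),\qquad M(\theta)=\E[(1-R)\one_E].
\]
The conditional type~II error is $M/P$. Differentiating the density gives
\begin{equation}\label{eq:bias}
P'(\theta)=\E[(t-\theta)\one_E],
\end{equation}
so $P'/P$ is the selection bias of $t$. The following theorem compares the
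type~II error with $L/\theta$ times this bias.

\begin{theorem}[Selection bias forces type II errors]\label{thm:flux}
For every $\rho\in(0,1)$ there are $c,\theta_0>0$, depending only on $\alpha$
and $\rho$, such that the following hold under \eqref{eq:model} for
$\theta\ge\theta_0$.
\begin{enumerate}
\item[(i)] If $R$ is exact on every cell, then
\begin{equation}\label{eq:flux}
\theta M(\theta)\ge(1-\rho)L\,\{P'(\theta)-e^{-c\theta^2}\}.
\end{equation}
\item[(ii)] If every cell is a polyhedron defined by at most $N$ inequalities
and $R$ is valid on every cell, then \eqref{eq:flux} holds with $(1-\alpha)/N$
in place of $L$.
\item[(iii)] If $E$ is one cell with $\nu^+=+\infty$ and $R$ is the truncated
Gaussian test, then $P'(\theta)\ge0$ and
$\theta M(\theta)\le(1+\rho)LP'(\theta)+e^{-c\theta^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
First choose $h\in(0,1)$ such that
\begin{equation}\label{eq:h}
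-\log\{1-(1-\alpha)(1-h)\}>(1-\rho/2)L .
\end{equation}
We will then take $r\in(0,1/2)$ small, and finally $\theta_0$ large. Put
$f(x)=\phi(x-\theta)$.

Fix $z$. The cells cut disjoint sections out of the line $z+\mathbb R\psi$. A
section with endpoints $\ell<u$ contributes
\[
D=\int_\ell^u(x-\theta)f(x)\,dx=f(\ell)-f(u)
\]
to \eqref{eq:bias}. Call the section \emph{near} if $|\ell-\theta|\le r\theta$.
The sections with $\ell>(1+r)\theta$ contribute at most
$\int_{r\theta}^\infty x\phi(x)\,dx=\phi(r\theta)$ in total. A section with
$\ell<(1-r)\theta$ has $D>0$ only if it contains $\theta$. There is at most one
such section, and it has $D\le\phi(r\theta)$. Hence
\begin{equation}\label{eq:near}
\E\sum_{\text{near sections}}D\ \ge\ P'(\theta)-e^{-r^2\theta^2/2}.
\end{equation}

For a near section, put
\[
w=u-\ell,\qquad
g(s)=\frac{\phi(\ell+s)}{\phi(\ell)}=e^{-\ell s-s^2/2},\qquad
I=\int_0^wg(s)\,ds .
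\]
The truncated Gaussian test accepts on $[\ell,\ell+a]$, where
$\int_0^ag=(1-\alpha)I$. The function $e^{\ell s}g(s)\one\{s\le w\}$ is
nonincreasing. Thus the law with density $g/I$ on $[0,w]$ is stochastically
smaller than the exponential law with rate $\ell$. Comparing their quantiles
and means gives
\begin{equation}\label{eq:dom}
a\le \frac L\ell,\qquad
1-g(w)=\int_0^w(\ell+s)g(s)\,ds\le\Bigl(\ell+\frac1\ell\Bigr)I .
\end{equation}
For this test the section contributes $M_0=\int_0^af(\ell+s)\,ds$ to $M$.
Since $f(\ell+s)=f(\ell)e^{-(\ell-\theta)s-s^2/2}$ and $a\le2L/\theta$,
\begin{equation}\label{eq:flat}
\Bigl|\log\frac{M_0}{af(\ell)}\Bigr|\le 2rL+\frac{2L^2}{\theta^2}.
\end{equation}

For (i), Proposition~\ref{prop:ump} and \eqref{eq:near} reduce the claim to
$\theta M_0\ge(1-\rho)LD$ for each near section with $D>0$. Suppose first that
$g(w)\le h$. By \eqref{eq:dom},
\[
1-e^{-\ell a}\ge\ell\int_0^ag=(1-\alpha)\ell I
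\ge(1-\alpha)(1-h)\frac{\ell^2}{\ell^2+1}.
\]
For large $\theta_0$, \eqref{eq:h} gives $\ell a\ge(1-\rho/2)L$. The claim now
follows from \eqref{eq:flat}, $\ell\le(1+r)\theta$, and $D\le f(\ell)$.

Suppose next that $g(w)>h$. Then $w\le\log(1/h)/\ell\le2r\theta$ for large
$\theta_0$, and
\[
D\le f(\ell)\{(\ell-\theta)w+w^2/2\}\le2r\theta wf(\ell).
\]
Also $a\ge\int_0^ag=(1-\alpha)I\ge(1-\alpha)hw$. By \eqref{eq:flat},
$\theta M_0\ge\frac12(1-\alpha)h\,\theta wf(\ell)$. This is at least $LD$ when
$r\le(1-\alpha)h/(4L)$, which proves (i).

For (ii), write a cell as $C=\{\Delta_i(y)\ge0\text{ for all }i\}$, with
$\Delta_i$ affine with gradient $v_i$. Consider the indices with
$v_i^\top\psi>0$, scaled so that $v_i^\top\psi=1$. The minimum of these
$\Delta_i$ is $t-\nu^-$. The mean $\mu-\theta v_i$ satisfies $H_0$, and its
likelihood ratio relative to $\mu$ is proportional to $e^{-\theta\Delta_i}$.
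Validity therefore gives
\begin{equation}\label{eq:tilt}
\E_\mu[(R-\alpha)e^{-\theta\Delta_i}\one_C]\le0 .
\end{equation}
Since $e^{-\theta\Delta_i}\le1$ on $C$, we obtain
$\E[(1-R)\one_C]\ge(1-\alpha)\E[e^{-\theta\Delta_i}\one_C]$. Summing over $i$
yields
\[
\E[(1-R)\one_C]\ge\frac{1-\alpha}N\,\E[e^{-\theta(t-\nu^-)}\one_C].
\]
A near section contributes $\int_0^we^{-\theta s}f(\ell+s)\,ds=f(\ell)I$ to the
last expectation. By \eqref{eq:dom},
\[
D\le f(\ell)\{1-g(w)\}\le(\ell+1/\ell)f(\ell)I
\le\frac{\theta}{1-\rho}f(\ell)I .
\]
Summing over the cells and using \eqref{eq:near} proves (ii).

For (iii), every section has $D=f(\ell)\ge0$. A near section has
$\theta M_0\le(1+\rho)LD$ by \eqref{eq:dom} and \eqref{eq:flat}. If
$\ell>(1+r)\theta$, the acceptance region lies above $(1+r)\theta$. If
$\ell<(1-r)\theta$, it lies below $(1-r)\theta+2L/\theta\le(1-r/2)\theta$,
because the critical value increases with $\ell$. Hence
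$\theta M\le(1+\rho)LP'+\theta\bPhi(r\theta/2)$. Taking $c=r^2/16$ completes
the proof.
\end{proof}

\subsection{A lower bound over changepoint estimators}

For each $n$, an estimator is described by disjoint events
$E_1,\ldots,E_{n-1}$. On $E_\tau$ it reports an upward change at $\tau$, and we
test the contrast $\psi_\tau=X_\tau/\|X_\tau\|_2$. Under the mean
$\mu=\delta X_\tau$, which has one jump of size $\delta$ at $\tau$, put
\[
\theta_\tau=\delta\|X_\tau\|_2,\qquad
P_\tau(\delta)=\Pr(E_\tau),\qquad
M_\tau(\delta)=\E[(1-R)\one_{E_\tau}].
\]
When $P_\tau>0$, the conditional type~II error is $\beta_\tau=M_\tau/P_\tau$.
Let $J_n=\{\tau\mid n/4\le\tau\le3n/4\}$, and let $\bar P$ and $\bar M$ be the
averages of $P_\tau$ and $M_\tau$ over $J_n$. Finally, let
\[
B_n(\delta)=\frac{\sum_{\tau\in J_n}\theta_\tau^2M_\tau(\delta)}
{\sum_{\tau\in J_n}P_\tau(\delta)},
\]
which is a weighted average of $\theta_\tau^2\beta_\tau(\delta)$.

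\begin{assumption}[An accurate estimator with interval truncation]\label{ass:est}
Each $E_\tau$ is a disjoint union of cells for $\psi_\tau$. There are constants
$\delta_0,p>0$ such that $\bar P(\delta_0)\ge p$ for all large $n$.
\end{assumption}

The jump size $\delta_0$ may be as large, and $p$ as small, as we like. The
estimator need not be computable, equivariant, or related to the fused lasso.

\begin{lemma}\label{lem:info}
For any disjoint events $E_1,\ldots,E_{n-1}$ and any $\delta>0$,
$\sum_\tau P_\tau(\delta)\le4(1+n\delta^2)$.
\end{lemma}
The proof is in Appendix~\ref{app:info}.

\begin{theorem}[The power barrier]\label{thm:barrier}
Under \eqref{eq:model} and Assumption~\ref{ass:est}, suppose that the test is
exact on every cell.
\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1/2)$,
\[
\liminf_{n\to\infty}\ \frac1{\log(\delta_0n^{\gamma})}
\int_{n^{-\gamma}}^{\delta_0}B_n(\delta)\,\frac{d\delta}{\delta}\ \ge\ 2L .
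\]
\item[(ii)] For all large $n$, there is $\delta\in[\sqrt p/5,\delta_0]$ with
$\bar M(\delta)\ge 4pL/(n\delta_0^2)$.
\end{enumerate}
If instead the cells are polyhedra defined by at most $N=N(n)$ inequalities and
the test is only valid on every cell, then (ii) holds with $(1-\alpha)/N$ in
place of $L$.
\end{theorem}

\begin{proof}
Fix $\rho\in(0,1)$. For $\tau\in J_n$ and $\delta\ge n^{-\gamma}$, we have
$\theta_\tau^2\ge3n^{1-2\gamma}/16$. For large $n$,
Theorem~\ref{thm:flux} therefore applies with $\mu_\perp=0$, and
$\theta_\tau e^{-c\theta_\tau^2}\le n^{-2}$. Multiply \eqref{eq:flux} by
$\theta_\tau$, use $\theta_\tau\,d/d\theta_\tau=\delta\,d/d\delta$, and average
over $J_n$. This gives
\begin{equation}\label{eq:ode}
B_n(\delta)\bar P(\delta)\ge(1-\rho)L\,\{\delta\bar P'(\delta)-n^{-2}\}.
\end{equation}

For (i), divide \eqref{eq:ode} by $\bar P+1/n$ to obtain
\[
B_n(\delta)\ge(1-\rho)L\,
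\Bigl\{\delta\frac{d}{d\delta}\log\Bigl(\bar P(\delta)+\frac1n\Bigr)-\frac1n\Bigr\}.
\]
By Lemma~\ref{lem:info}, $\bar P(n^{-\gamma})+1/n=O(n^{-2\gamma})$. Since
$\bar P(\delta_0)\ge p$, integration gives
\[
\int_{n^{-\gamma}}^{\delta_0}B_n(\delta)\frac{d\delta}\delta
\ge(1-\rho)L\,\{2\gamma\log n-O(1)\}.
\]
As $\rho$ is arbitrary, (i) follows.

For (ii), put $\delta_1=\sqrt p/5$. Lemma~\ref{lem:info} gives
$\bar P(\delta)\le8\delta^2+o(1)$ for each fixed $\delta$. Hence
$\delta_1<\delta_0$ and $\bar P(\delta_0)-\bar P(\delta_1)\ge17p/25-o(1)$. Also
$B_n\bar P\le n\delta^2\bar M/4$, because $\theta_\tau^2\le n\delta^2/4$.
Integrating \eqref{eq:ode} with $\rho=1/4$, we obtain, for large $n$,
\[
\frac{n\delta_0^2}{8}\max_{\delta_1\le\delta\le\delta_0}\bar M(\delta)
\ge\int_{\delta_1}^{\delta_0}B_n(\delta)\bar P(\delta)\frac{d\delta}\delta
\ge\frac{pL}2 .
\]
This is (ii). For valid tests, use Theorem~\ref{thm:flux}(ii) in
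\eqref{eq:ode}.
\end{proof}

The theorem also applies inside a longer series with other changes. Let $n$ be
the length of a fixed stretch, and let $E_\tau$ be the event that the two ends
of the stretch are reported with only an upward change at $\tau$ between them.
Keep the mean outside the stretch fixed. The outside observations are part of
$z$ in Theorem~\ref{thm:flux}, and the proof of Lemma~\ref{lem:info} allows for
them. Assumption~\ref{ass:est} then refers to these events.

\section{Power of the spacing test}\label{sec:spacing}

\subsection{The law of the next knot}

Let $S_i$ be a random walk with $N(0,1)$ steps. A random walk with continuous
steps stays nonpositive forever with probability $\exp(-\sum_ip_i/i)$, where
$p_i$ is the probability that it is positive at time $i$
\citep[Section~XII.7]{Feller}. For $m>0$, this gives
\[
q(m):=\Pr(S_i\le mi\text{ for all }i\ge1)
=\exp\Bigl\{-\sum_{i\ge1}\frac{\bPhi(m\sqrt i)}{i}\Bigr\}.
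\]
Define
\begin{equation}\label{eq:kappa}
\kappa(m):=\frac{mq'(m)}{q(m)}=m\sum_{i\ge1}\frac{\phi(m\sqrt i)}{\sqrt i}.
\end{equation}
Comparing the sum with integrals gives $2\bPhi(m)\le\kappa(m)\le1$. With
$\kappa(0)=1$ and $\kappa(\infty)=0$, the function $\kappa$ is continuous on
$[0,\infty]$. From $0\le\kappa\le1$ we also get $q(m)\ge q(1)\min\{m,1\}$.

\begin{lemma}\label{lem:tube}
Let $b_i=S_i-iS_x/x$ for $0\le i\le x$. Let $\Gamma_i$ be affine in $i$, with
$\Gamma_0,\Gamma_x\in\{-1,0,1\}$ not both zero, and put
$e=|\Gamma_0-\Gamma_x|$. If $x\to\infty$ and $\lambda\ge x^{1/2+\gamma}$ for a
fixed $\gamma>0$, then
\[
\Pr(|b_i+\lambda\Gamma_i|\le\lambda\text{ for all }i)\sim
\begin{cases}
q(e\lambda/x)^e,&e=1,2,\\
1/x,&e=0.
\end{cases}
\]
\end{lemma}
The proof is in Appendix~\ref{app:tube}.

\subsection{The spacing test attains the barrier}

Let $k$ and the signs $s_1,\ldots,s_k$ be fixed, while the locations and the
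mean vary with $n$. Call $\bar\lambda_l=\eta_l^\top\mu$ the \emph{population
knots}. Then $\theta=\omega_k\bar\lambda_k$.

\begin{assumption}[Correct entries]\label{ass:signal}
The ratios $j_l/n$ converge to distinct points of $(0,1)$, and $\mu$ is
constant on each of the $k+1$ segments. For some fixed $\gamma>0$,
$\bar\lambda_k\ge n^{1/2+\gamma}$ and
$\bar\lambda_l\ge(1+\gamma)\bar\lambda_{l+1}$ for $1\le l<k$.
\end{assumption}

For a segment $I$, let $n_I$ be its length. Put $e_I=1$ if it is the first or
last segment, $e_I=2$ if the entries at its ends have opposite signs, and
$e_I=0$ if they have the same sign. Put $m_I=e_I\bar\lambda_k/n_I$.

\begin{theorem}[Type II error of the spacing test]\label{thm:spacing}
Under \eqref{eq:model} and Assumption~\ref{ass:signal}, the event $E$ of
Proposition~\ref{prop:event} satisfies
\begin{equation}\label{eq:PE}
\Pr(E)\sim\prod_{I:\,e_I>0}q(m_I)^{e_I}\prod_{I:\,e_I=0}\frac1{n_I},
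\end{equation}
and
\[
\Pr(T_k>\alpha\mid E)=\frac{L}{\theta^2}\,\{d_n+o(1)\},
\qquad d_n=\sum_Ie_I\,\kappa(m_I).
\]
If $\bar\lambda_k=o(n)$, then $d_n$ converges to twice the number of runs of
equal signs among the entries, read from left to right.
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $m_I\to m_I^*\in[0,\infty]$ for
each $I$. Then $d_n\to d:=\sum_Ie_I\kappa(m_I^*)$.

The denominators in \eqref{eq:knot} are nonzero, and they stay away from zero
because the segment lengths are of order $n$. Thus $\|\eta_l\|_2$ is of order
$\sqrt n$, and $n^\gamma=O(\theta)$. Call a quantity \emph{negligible} if it is
$O(\theta^{-A})$ for every $A$. It remains negligible after multiplication by a
power of $n$.

We first study $F(x)=\Pr(\nu^-\le x)$ for $x>0$. By \eqref{eq:next}, this is
the probability that $|b_j+\lambda\Gamma_j|\le\lambda$ for all $j$ at
$\lambda=x/\omega_k$. These inequalities define a convex set in $(b,\lambda)$.
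Marginals of log-concave functions are log-concave \citep{Prekopa}, so
$\log F$ is concave. Since $\mu$ is constant on each segment, $b$ consists of
independent Gaussian bridges, one for each segment. For fixed $v>0$,
Lemma~\ref{lem:tube} gives
\begin{equation}\label{eq:F}
F(v\theta)\sim\prod_{I:\,e_I>0}q(vm_I)^{e_I}\prod_{I:\,e_I=0}\frac1{n_I}.
\end{equation}
In particular, $1/F(\theta)=O(n^{k+1})$, and
\[
H_n(v):=\log\frac{F(v\theta)}{F(\theta)}\ \longrightarrow\
H(v):=\sum_Ie_I\int_1^v\kappa(m_I^*s)\,\frac{ds}s .
\]
Here $H'(1)=d$. By concavity, the slope of $H_n$ on a subinterval of
$[1-h,1+h]$ lies between its slopes on $[1+h,1+2h]$ and on $[1-2h,1-h]$. Let
$n\to\infty$ and then $h\to0$. The slopes of $H_n$ on intervals shrinking to
$1$ then converge to $d$. Consequently, for fixed $x>0$ and uniformly in
$|t-\theta|\le\sqrt\theta$,
\begin{equation}\label{eq:local}
F(t)\sim F(\theta),\qquad
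F(t)-F(t-x/\theta)=F(\theta)\,\frac{x}{\theta^2}\,\{d+o(1)\}.
\end{equation}

Next, consider the event
\[
G=\{|t-\theta|\le\sqrt\theta\}\cap
\{\lambda_1>\cdots>\lambda_{k-1}>(1+\gamma/2)\bar\lambda_k\},
\]
where the second condition is omitted for $k=1$. By
Assumption~\ref{ass:signal}, its complement has negligible probability. On $G$,
the event $E$ is $\{\nu^-<t\}$. Since $\nu^-$ is independent of
$(\lambda_1,\ldots,\lambda_k)$, the first part of \eqref{eq:local} gives
$\Pr(E)\sim F(\theta)$, which is \eqref{eq:PE}. The second part gives
\begin{equation}\label{eq:gap}
\Pr\{\theta(t-\nu^-)\le x\mid E\}=\frac x{\theta^2}\,\{d+o(1)\}.
\end{equation}

Finally, \eqref{eq:Tk} is increasing in $\nu^-$. Uniformly on $G$, we have
$\bPhi(\nu^+)/\bPhi(t)\to0$ and $\bPhi(t)/\bPhi(t-x/\theta)\to e^{-x}$. Thus,
for any $0<x_1<L<x_2$ and large $n$, on $E\cap G$,
\begin{equation}\label{eq:sandwich}
\theta(t-\nu^-)\le x_1\ \Longrightarrow\ T_k>\alpha\ \Longrightarrow\
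\theta(t-\nu^-)\le x_2 .
\end{equation}
The formula for the type~II error follows from \eqref{eq:gap} by letting $x_1$
and $x_2$ tend to $L$. If $\bar\lambda_k=o(n)$, every $m_I^*$ is zero, and
$d=\sum_Ie_I$ is twice the number of runs.
\end{proof}

For $k=1$ and $\mu=\delta X_\tau$, we have $\bar\lambda_1=\delta\tau(n-\tau)/n$,
and hence
\begin{equation}\label{eq:d1}
d_n=\kappa\Bigl(\frac{\tau}{n}\,\delta\Bigr)
+\kappa\Bigl(\frac{n-\tau}{n}\,\delta\Bigr)\le2 .
\end{equation}

\begin{corollary}[Minimax optimality]\label{cor:minimax}
Fix $\gamma\in(0,1/2)$. For every estimator satisfying
Assumption~\ref{ass:est} and every test that is exact on its cells,
\[
\liminf_{n\to\infty}\ \sup_{\tau\in J_n,\ \delta\ge n^{-\gamma}}
\theta_\tau^2\,\beta_\tau(\delta)\ \ge\ 2L .
\]
The first step of the fused lasso satisfies Assumption~\ref{ass:est}. With the
spacing test, the supremum converges to $2L$.
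\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:barrier}(i). Every sequence with
$\tau\in J_n$ and $\delta\ge n^{-\gamma}$ has a subsequence satisfying
Assumption~\ref{ass:signal}, with any exponent below $1/2-\gamma$. Thus
Theorem~\ref{thm:spacing} holds uniformly over this range. By \eqref{eq:PE},
$\bar P(\delta_0)\ge q(\delta_0/4)^2-o(1)$ for every $\delta_0>0$. The upper
bound follows from \eqref{eq:d1}.
\end{proof}

\subsection{Unconditional error and conservative tests}

A small jump is seldom located exactly. The next result does not condition on
the selected location.

\begin{theorem}\label{thm:uncond}
Under \eqref{eq:model}, let $\mu=\delta X_\tau$ and $\theta=\theta_\tau$.
Suppose that $\tau/n\to\pi\in(0,1)$, $\delta\to0$, and $\delta\ge n^{-\gamma}$
for some $\gamma<1/2$. Then
\[
\Pr(T_1>\alpha)\sim\Bigl\{\frac1{\pi(1-\pi)}-1\Bigr\}\frac L{\theta^2}.
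\]
\end{theorem}

The proof is in Appendix~\ref{app:uncond}. The factor in braces is $3$ for a
central change. This agrees with the finding of \citet{Ninomiya} that an
estimated changepoint counts as three parameters in the bias correction of AIC.

For conservative tests, Theorem~\ref{thm:barrier} loses a factor $N$. For the
fused lasso and a jump of fixed size, giving up exactness does not even improve
the constant.

\begin{theorem}\label{thm:conservative}
Under \eqref{eq:model}, let $\mu=\delta X_\tau$ with $\delta>0$ fixed and
$\tau/n\to\pi\in(0,1)$. Let $E$ be the event that the first entry is
$(\tau,+1)$. Every sequence of tests $R$ that are valid on $E$ satisfies
\[
\E[1-R\mid E]\ge(1-o(1))\Pr(T_1>\alpha\mid E).
\]
\end{theorem}
The proof is in Appendix~\ref{app:conservative}.

\subsection{Randomization removes the barrier}\label{subsec:random}

With probability $1-1/n$, report the first signed entry of the fused lasso.
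Otherwise report one of the $2(n-1)$ signed locations uniformly at random.
Compute $t$ and $\nu^-$ for the reported entry from \eqref{eq:knot} and
\eqref{eq:next}, and put
\[
T^*=\frac{\bPhi(\max\{t,\nu^-\})+\xi\,\bPhi(t)}{\bPhi(\nu^-)+\xi},
\qquad \xi=\frac1{2(n-1)^2}.
\]

\begin{prop}\label{prop:random}
Under \eqref{eq:model} and $H_0$, $T^*$ is uniform conditional on the reported
entry. If $\mu=\delta X_\tau$ with $\delta>0$ and
$\theta_\tau^2/\log n\to\infty$, then
\[
\Pr\{T^*>\alpha\mid(\tau,+1)\text{ is reported}\}
\le\exp\{-(1-o(1))\theta_\tau^2/2\}.
\]
\end{prop}

\begin{proof}
Given $z$ and the report, the null density of $t$ is proportional to
$\phi(t)(\one\{t>\nu^-\}+\xi)$, and $T^*$ is its upper tail probability. Also
$T^*\le(1+1/\xi)\bPhi(t)\le2n^2\bPhi(t)$. Thus $T^*>\alpha$ implies
$t<\sqrt{4\log n+2L}$. Every report has probability at least $1/(2n^2)$, so the
conditional error is at most $2n^2\bPhi(\theta_\tau-\sqrt{4\log n+2L})$.
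\end{proof}

This estimator agrees with the fused lasso except with probability $1/n$, and
its test has the exponent of a test at a prespecified location. Thus the
barrier depends on interval truncation; it does not follow from conditioning
alone.

\section{Numerical illustration}\label{sec:numerical}

Table~\ref{tab:values} evaluates the leading terms for one central change at
$\alpha=0.05$. The entries come from the formulas, and no simulation is
reported. The last row uses $\kappa(1/2)\approx0.714$, which gives a
conditional error of about $17/n$ for a jump of one standard deviation.

\begin{table}[ht]
\centering
\caption{Leading terms of the type~II error of the first-step spacing test.}
\label{tab:values}
\begin{tabular}{llccc}
\toprule
Setting & Formula & $\theta=10$ & $\theta=20$ & $\theta=30$\\
\midrule
Small jump, unconditional & $3L/\theta^2$ & 0.090 & 0.022 & 0.010\\
Small jump, correct location & $2L/\theta^2$ & 0.060 & 0.015 & 0.007\\
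$\delta=1$, correct location & $2\kappa(1/2)L/\theta^2$ & 0.043 & 0.011 & 0.005\\
\bottomrule
\end{tabular}
\end{table}

At a prespecified location, the type~II error for $\theta=10$ is about
$3\times10^{-17}$, and power $0.99$ requires $\theta^2\approx16$. The first row
reaches that power at $\theta^2\approx900$.

\section{Concluding remarks}\label{sec:discussion}

Under interval truncation, an estimator that locates changepoints accurately
cannot be followed by an exact test with uniformly exponential decay of the
type~II error. For a single change, the best worst-case conditional error is
$2\log(1/\alpha)/\theta^2$ to leading order, and the fused lasso with the
spacing test achieves it. A better constant requires leaving this class, for
example by randomizing the selection or by testing a stronger null hypothesis.

Theorem~\ref{thm:flux} holds for any contrast and any interval events. It can
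therefore be applied to other selection problems once a counterpart of
Lemma~\ref{lem:info} is available. We have not determined whether the factor
$1/N$ for conservative tests is necessary for general estimators, or which
estimator has the smallest unconditional constant.

All results assume independent Gaussian errors with known variance. For
$k\ge2$, Theorem~\ref{thm:spacing} concerns entries that satisfy
Assumption~\ref{ass:signal}. By \eqref{eq:PE}, such a sequence is rare when two
adjacent entries have the same sign. Power after spurious entries is not
covered.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Let $f_\tau$ be the Gaussian density with identity covariance and mean
$(\delta\one\{i>\tau\})_{i=1}^n$. Replacing the sample mean by an independent
$N(0,1/n)$ variable turns this law into $N(\delta X_\tau,I_n)$. The operation
does not depend on $\tau$. Neither does adjoining independent observations with
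a fixed law. Hence there are functions $h_\tau\ge0$ with $\sum_\tau h_\tau\le1$
such that
\[
\sum_\tau P_\tau(\delta)=\sum_\tau\int h_\tau f_\tau\le\int\max_\tau f_\tau .
\]
Divide the locations into at most $1+n\delta^2$ blocks, each with at most
$\lfloor\delta^{-2}\rfloor+1$ consecutive elements. Let $\tau_0$ be the first
element of a block. Under $f_{\tau_0}$, the ratio $f_{\tau_0+i}/f_{\tau_0}$ is
a martingale in $i$, with second moment $e^{i\delta^2}\le e$ within the block.
By Doob's $L^2$ inequality, its maximum has expectation at most $2\sqrt e<4$.
Summing over the blocks proves the lemma.

\section{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

By a change of sign and a reversal of time, we may assume that $\Gamma_0=1$.
Put $m=e\lambda/x$. The inequalities become
\begin{equation}\label{eq:tube}
mi-2\lambda\le b_i\le mi\qquad(0\le i\le x).
\end{equation}
Put $\zeta=x^{-\gamma/2}$. Outside an event of probability $O(x^{-A})$ for
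every $A$, we have $\max_{i\le x}|S_i|\le\zeta\lambda$. Then
$|b_i|<\lambda/2$ for large $x$. We work outside this exceptional event.

If $e=0$, only the conditions $b_i\le0$ remain. Almost surely, exactly one of
the $x$ cyclic shifts of the increments satisfies them, namely the one that
starts at the maximum of $b$. The shifts have the same law, so these conditions
have probability $1/x$.

If $e\ge1$, the upper bound in \eqref{eq:tube} is automatic for $i>x/2$. For
the other indices it reads
\begin{equation}\label{eq:half}
S_i\le(m+S_x/x)\,i\qquad(1\le i\le x/2).
\end{equation}
For $e=1$ the lower bound is automatic. For $e=2$ it reduces to
\eqref{eq:half} for the reversed walk $S'_i=S_x-S_{x-i}$. Up to time $x/2$, the
walks $S$ and $S'$ are independent.

Let $q_x(m)=\Pr(S_i\le mi\text{ for }1\le i\le x/2)$. Since
$|S_x/x|\le\zeta m$, the probability of \eqref{eq:tube} lies between
$q_x((1-\zeta)m)^e$ and $q_x((1+\zeta)m)^e$, up to $O(x^{-A})$. For
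$m'\ge m/2\ge x^{\gamma-1/2}/2$,
\[
0\le q_x(m')-q(m')\le\sum_{i>x/2}\bPhi(m'\sqrt i)=O(x^{-A}).
\]
Finally, $0\le\kappa\le1$ gives $q((1\pm\zeta)m)\sim q(m)$ and
$q(m)\ge q(1)x^{-1/2}$. The lemma follows.

\section{Proof of Theorem~\ref{thm:uncond}}\label{app:uncond}

We use ``negligible'' as in the proof of Theorem~\ref{thm:spacing}. Let
$K=\{j\mid |j-\tau|\le n\theta^{-1/2}\}$. The means $X_j^\top\mu$ are
nonnegative, with a maximum of order $\sqrt n\,\theta$ at $j=\tau$. Outside $K$
they fall short of it by at least a constant times $\sqrt{n\theta}$. Except
with negligible probability,
$\max_j|X_j^\top\epsilon|\le\sqrt n\,\theta^{1/4}$. The first entry maximizes
$|X_j^\top y|$, so it is then $(\hat\jmath,+1)$, where $\hat\jmath\in K$
maximizes $X_j^\top y$.

Let $E_j$ be the event that the first entry is $(j,+1)$. Uniformly in $j\in K$,
we have $\|X_j\|_2\sim\|X_\tau\|_2=\theta/\delta$ and
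$\psi_j^\top\mu\sim\theta$. Apply parts (i) and (iii) of
Theorem~\ref{thm:flux} to each $E_j$. By \eqref{eq:bias}, the derivative there
is $\E[\psi_j^\top\epsilon\,\one_{E_j}]\ge0$. Summing over $K$, and bounding
the exceptional part by the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:sum}
\Pr(T_1>\alpha)=(1+o(1))\frac{L\delta}{\theta^2}\,
\E[X_{\hat\jmath}^\top\epsilon]+\text{a negligible term}.
\end{equation}

For $v>0$, put $V_n(v)=\E\max_j(X_j-X_\tau)^\top(\mu+v\epsilon)$. This function
is convex, and $V_n'(1)=\E[X_{\hat\jmath}^\top\epsilon]$. At $j=\tau+i$ and
$j=\tau-i$, the expression being maximized is
\[
vS_i-i\Bigl(\frac{\tau}{n}\delta-v\bar\epsilon\Bigr)
\quad\text{and}\quad
vS_i'-i\Bigl(\frac{n-\tau}{n}\delta+v\bar\epsilon\Bigr),
\]
respectively. Here $S$ and $S'$ are independent standard Gaussian walks and
$\bar\epsilon$ is the average error. Except with negligible probability,
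$|\bar\epsilon|\le\delta\theta^{-1/2}=o(\delta)$. We can thus bound the two
drifts above and below by deterministic ones with the same limits.

For $a>0$, the variable $\delta\max_{0\le i\le x}(vS_i-a\delta i)$ has the law
of the maximum of $vW(s)-as$ over $s\in\{0,\delta^2,\ldots,x\delta^2\}$, where
$W$ is a Brownian motion. Let $\delta\to0$ and $x\delta^2\to\infty$. This
maximum converges to the supremum over $s\ge0$ and is dominated by it. The
supremum is exponential with rate $2a/v^2$. The mean of the larger of two
independent such variables gives
\[
\delta V_n(v)\ \longrightarrow\
\frac{v^2}2\Bigl(\frac1\pi+\frac1{1-\pi}-1\Bigr).
\]
By convexity, the derivatives at $v=1$ converge as well. Substituting into
\eqref{eq:sum} proves the theorem.

\section{Proof of Theorem~\ref{thm:conservative}}\label{app:conservative}

Here $\theta$ is of order $\sqrt n$. By Theorem~\ref{thm:spacing}, $\Pr(E)$ has
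a positive limit and $\Pr(T_1>\alpha\mid E)$ is of order $1/n$. Up to a null
set, $E$ is defined by
\[
\Delta_{j,s}:=t-\frac{\omega_1sb_j}{1-s\Gamma_j}\ge0
\qquad(1\le j<n,\ j\ne\tau,\ s=\pm1),
\]
and the smallest of these is $\Delta:=t-\nu^-$. Put
\[
K=\{j\mid0<|j-\tau|\le\log^2n\},\qquad
U=\sum_{j\in K}e^{-\theta\Delta_{j,+1}} .
\]
We first show that
\begin{equation}\label{eq:U}
\E[\,|U-e^{-\theta\Delta}|\,\one_E]=o(1/n).
\end{equation}

The quantity $1-\Gamma_j$ is of order $|j-\tau|/n$, and
$\operatorname{Var}b_j\le|j-\tau|$. Every $\Delta_{j,s}$ that does not occur in
$U$ therefore has mean $\theta$ and variance $O(n/\log^2n)$. Except with
negligible probability, all of them exceed $\theta/2$. If one of them is then
the minimum, both terms in \eqref{eq:U} are negligible. Otherwise,
\[
0\le U-e^{-\theta\Delta}\le
\sum_{j\ne j'\in K}e^{-\theta(\Delta_{j,+1}+\Delta_{j',+1})/2}.
\]
The precision matrix of a Gaussian bridge is the second-difference matrix,
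whose eigenvalues are at most $4$. Thus $(b_j,b_{j'})$ has a bounded density,
and $(\Delta_{j,+1},\Delta_{j',+1})$ has density $O(n^{-1}\log^4n)$. Both
coordinates are nonnegative on $E$. Each term of the sum therefore has
expectation $O(n^{-2}\log^4n)$ on $E$. There are $O(\log^4n)$ terms, which
proves \eqref{eq:U}.

Summing \eqref{eq:tilt} over $K$ and using \eqref{eq:U} gives
$\E[(R-\alpha)e^{-\theta\Delta}\one_E]\le o(1/n)$. For the spacing test
$R^*=\one\{T_1\le\alpha\}$, the same expectation is zero. This is because,
given $z$, $e^{-\theta\Delta}\phi(t-\theta)$ is proportional to $\phi(t)$.

Put $R^\circ=\one\{\theta\Delta>L\}$. By \eqref{eq:gap} and
\eqref{eq:sandwich}, $\E[|R^*-R^\circ|\one_E]=o(1/n)$. Hence
$\E[(R^\circ-R)e^{-\theta\Delta}\one_E]\ge-o(1/n)$. Since
$(R^\circ-R)(1-e^{L-\theta\Delta})\ge0$ at every point,
\[
\E[(R^\circ-R)\one_E]\ge e^L\,\E[(R^\circ-R)e^{-\theta\Delta}\one_E]\ge-o(1/n).
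\]
It follows that $\E[(1-R)\one_E]\ge\E[(1-R^*)\one_E]-o(1/n)$, which proves the
theorem.

\end{document}
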